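# Tensor Sizes for Graphs with Node Orbits of a Given Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A network invariant to the automorphisms of a graph may need high-order tensors to approximate all invariant functions of the node features. We ask how the required tensor size depends on the number of nodes of each structural type, that is, on the orbit size. The answer is arithmetic. Suppose that every orbit of an $n$-node graph has size $s$. If $s$ is prime, tensors of size $\lceil\log_2 s\rceil+1$ suffice for every $n$. If $s$ is composite and $n\ge 100s^2$, the worst-case size is $\Theta(n/q)$ with absolute constants, where $q$ is the *second smallest prime factor* of $s$, counted with multiplicity. Thus, for a prime $q$, orbits of sizes $q$, $2q$ and $4q$ lead to tensor sizes $O(\log q)$, $\Theta(n/q)$ and $\Theta(n)$. The upper bound extends to arbitrary orbit sizes. As a consequence, we find exactly the orbit sizes for which a conjecture of Rybin, Sun and Luo holds.

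## 1. Introduction

Invariant networks build the symmetries of the data into their linear layers. For a permutation group they are universal, provided that the hidden layers may be tensors of large enough size (Maron et al., 2019a). A tensor of size $k$ on $n$ nodes has $n^k$ entries, so the least sufficient $k$ largely determines the cost of universality.

For features on a fixed graph $G$, the group is $\operatorname{Aut}G$. Rybin, Sun and Luo (2023) write $T(G)$ for the least sufficient tensor size. The orbits of $\operatorname{Aut}G$ divide the nodes into types, and their Conjecture B predicts that $T(G)$ is at most the size of the largest orbit. On this view, graphs with small orbits are the easy ones.

We show that the factorization of the orbit size is what matters. Let $q(s)$ be the second smallest prime factor of $s$, counted with multiplicity, so that $q(12)=2$ and $q(30)=3$. Put $q(s)=\infty$ if $s$ is $1$ or a prime. Table 1 compares our results with earlier ones.

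| Orbit size $s$ | Ravanbakhsh (2020) | Conjecture B | **This work** |
|---|---|---|---|
| prime | $\le n-n/s$ | $\le s$ | $\le\lceil\log_2 s\rceil+1$ |
| composite, $n\ge100s^2$ | $\le n-n/s$ | $\le s$ | $\Theta(n/q(s))$ |

*Table 1. Worst-case $T(G)$ over $n$-node graphs whose orbits all have size $s$.*

Section 3 states this classification (Theorems 3.1 and 3.2). In Section 4, Theorem 4.1, we prove that every graph with orbit sizes $n_1,\dots,n_m$ satisfies
$$T(G)\le \max_i n_i+\sum_i \frac{n_i}{q(n_i)}.$$
This is Conjecture B with one correction term for each composite orbit.

We close the introduction by relating these results to earlier work. Maron et al. (2019a) proved the upper bound $n(n-1)/2$ for all permutation groups, and a linear lower bound for the alternating group, which is not the automorphism group of a graph on $n\ge3$ nodes. Ravanbakhsh (2020) showed that a hidden layer with a regular orbit suffices. This bounds $T(G)$ by the number of nodes that must be fixed to destroy all symmetry. It gives the first column of Table 1, and also $T(G)\le n$, which is Conjecture A of Rybin et al. Pál (2026) exhibited a 15-node graph with $T(G)>1$ by writing a smaller graph into the node features. For the related Weisfeiler–Leman dimension, Schneider and Schweitzer (2024) proved the upper bound $0.15n+o(n)$. Coherent configurations with fibers of prime size were studied by Sharafdini and Hirasaka (2013). We know of no earlier bound on $T(G)$ that involves the factorization of the orbit sizes.

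Several of our tools are standard. We use the link between separation and approximation (Chen et al., 2019), the simulation of color refinement by networks (Maron et al., 2019b), and descent through kernels of block systems (Luks, 1982). The lower bound adapts the parity construction of Cai, Fürer and Immerman (1992), whose color classes have size at most four, together with the bijection argument of Hella (1996). Two additional difficulties arise here. The layers know the exact orbits of the group on tuples, and the construction must fit into orbits of a prescribed size at the optimal density.

## 2. Preliminaries

Graphs are finite and simple unless stated otherwise. Let $G$ have node set $\Omega$ with $|\Omega|=n$, and put $H=\operatorname{Aut}G$. An input is a function $x:\Omega\to\mathbb R$. Two inputs $x,y$ lie in the same orbit if $y\circ g=x$ for some $g\in H$. We write $[d]=\{1,\dots,d\}$.

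A tensor of size $k$ with $a$ channels is a function $\Omega^k\to\mathbb R^a$. As in Maron et al. (2019a), an invariant network has the form
$$F=M\circ h\circ L_d\circ\sigma\circ\dots\circ\sigma\circ L_1 .$$
Here the $L_i$ are affine $H$-equivariant maps between tensor spaces, $h$ is affine and $H$-invariant, and $M$ is a multilayer perceptron. The activation $\sigma$ is a fixed continuous non-polynomial function, applied entrywise. Depth and channel numbers are unrestricted. In coordinates, an equivariant layer is
$$(L\Phi)_u=\sum_v W_{u,v}\Phi_v+b_u,\qquad W_{gu,gv}=W_{u,v},\quad b_{gu}=b_u\quad(g\in H).\tag{1}$$
An invariant layer is the case where $u$ is the empty tuple.

The number $T(G)$ is the least $k\ge1$ such that networks with tensors of size at most $k$ approximate every continuous $H$-invariant function uniformly on compact sets. Let $T(m,s)$ be the maximum of $T(G)$ over graphs with exactly $m$ orbits, each of size $s$. Such graphs have $n=ms$ nodes.

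> **Question.** For a given orbit size $s$, how fast does $T(m,s)$ grow with the number of nodes?

## 3. Classification of Orbit Sizes

The following two theorems answer the question. Their proofs are in Appendix A.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every composite $s$ and every $m\ge100s$, with $n=ms$,*
$$c\,\frac{n}{q(s)}\;\le\; T(m,s)\;\le\;\frac{n}{q(s)}+s\;\le\;\frac{2n}{q(s)} .$$

**Theorem 3.2.** *If all orbits of $G$ have the same prime size $s$, then $T(G)\le\lceil\log_2 s\rceil+1$.*

| Orbit size | $q$ | $2q$ | $q^a$, $a\ge2$ | $4q$ | $6q$ |
|---|---|---|---|---|---|
| $T(m,s)$ | $O(\log q)$ | $\Theta(n/q)$ | $\Theta(n/q)$ | $\Theta(n)$ | $\Theta(n)$ |

*Table 2. Examples for a prime $q$ and $m\ge100s$. All constants are absolute.*

Theorem 3.2 quotes a result that depends on the classification of finite simple groups. No other result in this paper does.

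**Corollary 3.3.** *Let $S$ be a set of positive integers. Conjecture B holds for all graphs with orbit sizes in $S$ if and only if $S$ contains no composite number.*

One direction is Theorem 3.1 and the other is Theorem 4.1 below. Since $T(G)$ is at most the largest degree in a generating set of $\mathbb R[x_1,\dots,x_n]^H$ (Maron et al., 2019a), the lower bound of Theorem 3.1 also holds for that degree.

The dependence on prime factors disappears for arbitrary permutation groups. For $m,s\ge2$, consider the even permutations in $(S_s)^m$. This group has $m$ orbits of size $s$. A tuple of length less than $m(s-1)$ misses two points of some orbit, so its orbit under this group is the same as under $(S_s)^m$. The argument of Maron et al. (2019a) for the alternating group then shows that tensors of size at least $(n-m)/2$ are needed, whatever $s$ is.

## 4. Tensor Sizes for Arbitrary Orbit Sizes

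A *base* of an orbit $O$ is a tuple of nodes of $O$ such that every element of $H$ fixing the tuple fixes all of $O$. Let $b(G)$ be the least $b\ge1$ such that every orbit has a base of length at most $b$. It is at most the largest orbit size.

**Theorem 4.1.** *If the orbits of $G$ have sizes $n_1,\dots,n_m$, then*
$$T(G)\le b(G)+\sum_{i=1}^m\frac{n_i}{q(n_i)} .$$

We use a color refinement on $k$-tuples. Write $Hu$ for the orbit of a tuple $u$, and set
$$c_0(x,u)=\big(Hu,\,x(u_1),\dots,x(u_k)\big),$$
$$c_{j+1}(x,u)=\Big(c_j(x,u),\ \{\!\{(H(u,v),\,c_j(x,v)):v\in\Omega^k\}\!\}\Big),$$
where double braces denote a multiset. For two inputs $x,y$, the resulting partition of $\{x,y\}\times\Omega^k$ is stable after $2n^k$ rounds. Write $(x,u)\equiv(y,u')$ if the colors agree at that round. Write $x\equiv y$ if the multisets of all colors of $x$ and of $y$ agree at that round. By Lemma B.1, $T(G)\le k$ provided that $x\equiv y$ holds only for inputs in the same orbit.

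Stability gives the first property below. The second follows from it by taking $v=(\omega,\dots,\omega)$.

- **(R1)** If $(x,u)\equiv(y,u')$, then for each $v\in\Omega^k$ there is $g\in H$ with $gu=u'$ and $(x,v)\equiv(y,gv)$.
- **(R2)** If $(x,u)\equiv(y,gu)$ with $g\in H$, and the stabilizer of $u$ in $H$ fixes a node $\omega$, then $y(g\omega)=x(\omega)$.

The proof has two main ideas. First, fixing few nodes removes all blocks of imprimitivity except those whose size is the smallest prime factor. Second, the remaining interactions between orbits are organized by a tree, along which local symmetries can be glued.

*Proof of Theorem 4.1.*

**Step 1: removing large blocks.** We find a subgroup $N\le H$ and a tuple $z$ of length at most $\sum_i n_i/q(n_i)$ with the following properties.

- **(a)** Every element of $H$ fixing $z$ lies in $N$.
- **(b)** Suppose a normal subgroup of $N$ acts on an $N$-orbit $\Delta$ neither trivially nor transitively. Then its orbits on $\Delta$ have a prime size $p$, and all prime factors of $|\Delta|/p$ exceed $p$.

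Start with $N=H$. Suppose that an $N$-orbit $\Delta$, contained in an $H$-orbit $O$, has an $N$-invariant partition into at least two blocks of size at least $q(|O|)$. Replace $N$ by the subgroup that preserves each of these blocks. This is a proper normal subgroup, so the process terminates. The orbits of a normal subgroup of a transitive group have equal sizes. Hence the size of every $N$-orbit in $O$ divides $|O|$ throughout.

Any two blocks used in the process are nested or disjoint. The minimal ones are therefore disjoint, and at most $|O|/q(|O|)$ of them lie in $O$. Let $z$ consist of one node from each minimal block. Then every block used contains a node of $z$. If an element of the current group fixes $z$, it preserves every block of the next partition, so it lies in the next group. Induction gives (a).

In (b), the orbits of the normal subgroup form an invariant partition of $\Delta\subseteq O$. Since the process has stopped, their size is a divisor of $|O|$ strictly between $1$ and $q(|O|)$. Such a divisor must be the smallest prime factor of $|O|$, and that factor must occur only once. This proves (b).

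**Step 2: the tree of kernels.** For an $N$-orbit $\Delta$, let $K_\Delta$ be the kernel of $N$ on $\Delta$. Call $\Delta$ *split* if a normal subgroup as in (b) exists.

Any two such subgroups $R_1,R_2$ have the same orbits on $\Delta$. Indeed, the orbits of both have size $p$, the smallest prime factor of $|\Delta|$. The stabilizer of a node $\omega$ in $R_2$ preserves the set $R_1\omega$, so the number of $R_2$-translates of this set divides $p$. Thus the normal subgroup $R_1R_2$ has orbits of size $p$ or $p^2$. The second case is impossible because $p^2\nmid|\Delta|$.

For split $\Delta$, let $\bar K_\Delta$ be the subgroup of $N$ preserving each of these $p$-element orbits. It is normal and properly contains $K_\Delta$.

*Claim 1. The kernel $R$ of $N$ on any invariant subspace $U\subseteq\mathbb R^\Delta$ is $N$, $K_\Delta$ or, for split $\Delta$, $\bar K_\Delta$.*

The functions in $U$ are constant on $R$-orbits. So $R$ consists of all elements of $N$ that preserve each $R$-orbit in $\Delta$. The three possibilities correspond to $R$ being transitive, trivial, or neither on $\Delta$.

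*Claim 2. If $\Delta,\Delta'$ are split and $K_\Delta=K_{\Delta'}$, then $\bar K_\Delta=\bar K_{\Delta'}$.*

Let the two primes be $p$ and $p'$, and assume $p\le p'$. The group $\bar K_\Delta/K_\Delta$ embeds in a power of $S_p$, so its order has no prime factor above $p$. It acts faithfully on $\Delta'$, whose size has a prime factor above $p'$. Hence it is neither trivial nor transitive on $\Delta'$. Its orbits there have size $p'$, which gives $\bar K_\Delta\le\bar K_{\Delta'}$ and $p'\le p$. So $p=p'$, and the reverse inclusion follows by symmetry.

Now make the normal subgroups of $N$ into a tree with root $N$. The parent of $R\ne N$ is $\bar K_\Delta$ if $R=K_\Delta$ for some split $\Delta$, and is $N$ otherwise. This is well defined by Claim 2, and each parent properly contains its child. We count every vertex among its own ancestors. List the $N$-orbits as $\Delta_1,\Delta_2,\dots$, put $K_i=K_{\Delta_i}$, and let $K_{ij}$ be the lowest common ancestor of $K_i$ and $K_j$.

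**Step 3: gluing.** Suppose that elements $g_i\in N$ satisfy
$$g_iK_{ij}=g_jK_{ij}\quad\text{for all }i,j.\tag{2}$$
We claim that the permutation $g$ acting as $g_i$ on each $\Delta_i$ is an automorphism of $G$.

Let $J:\mathbb R^{\Delta_i}\to\mathbb R^{\Delta_j}$ be a block of the adjacency matrix. It commutes with $N$. Its image is an invariant subspace of $\mathbb R^{\Delta_j}$, and is isomorphic as a representation to $(\ker J)^\perp\subseteq\mathbb R^{\Delta_i}$. By Claim 1, the kernel of $N$ on this image is an ancestor of both $K_i$ and $K_j$, so it contains $K_{ij}$. By (2), $g_i$ and $g_j$ agree on the image. Therefore $g_jJ=g_iJ=Jg_i$, and $g$ commutes with the adjacency matrix.

**Step 4: choosing the $g_i$.** Put $k=|z|+b(G)$ and suppose $x\equiv y$. Let $\beta_i$ be a base of the $H$-orbit containing $\Delta_i$, padded by repetitions to length $b(G)$. Put $u^i=(z,\beta_i)$.

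Colors record $H$-orbits, so $(x,u^1)\equiv(y,gu^1)$ for some $g\in H$. After replacing $y$ by $y\circ g$, we may assume $(x,u^1)\equiv(y,u^1)$. Put $g_1=1$. We choose $g_2,g_3,\dots$ in turn so that
$$g_iz=z,\qquad (x,u^i)\equiv(y,g_iu^i),$$
and (2) holds for all indices treated so far.

Given $i$, choose $j<i$ such that $K_{ij}$ is lowest on the path from $K_i$ to the root. By (R1) there is $g_i\in H$ with $g_iu^j=g_ju^j$ and $(x,u^i)\equiv(y,g_iu^i)$. Then $g_i$ fixes $z$, so $g_i\in N$ by (a). It agrees with $g_j$ on $\beta_j$, so $g_iK_j=g_jK_j$.

For any $l<i$, the choice of $j$ makes $K_{il}$ an ancestor of $K_{ij}$. It is thus a common ancestor of $K_j$ and $K_l$, and contains both $K_j$ and $K_{jl}$. Hence $g_iK_{il}=g_jK_{il}=g_lK_{il}$, as required.

By (R2), $y(g_i\omega)=x(\omega)$ for all $\omega\in\Delta_i$. Step 3 glues the $g_i$ into an automorphism $g$ with $y\circ g=x$. Lemma B.1 completes the proof. ∎

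The glued automorphism preserves every $H$-orbit. So the theorem also holds when the nodes have prescribed types and $H$ is the group of type-preserving automorphisms.

## 5. Conclusion

For graphs with many orbits of a common size $s$, the worst-case tensor size is bounded when $s$ is prime. When $s$ is composite, it grows linearly with slope of order $1/q(s)$. We have not optimized the constant $c$, and we do not claim that the logarithmic bound for primes is sharp. The order of $T(m,s)$ for $m<100s$ is not determined here.

## A. Proofs of Main Theorems

### Proof of Theorem 3.1

The upper bounds follow from Theorem 4.1 and $m\ge q(s)$. We prove the lower bound.

**Step 1: a system of parity constraints.** Write $s=pqt$, where $p\le q$ are the two smallest prime factors of $s$. Put
$$r=\max(1,\lfloor p/4\rfloor),\qquad \ell=rt,\qquad \mu=3\lfloor (m-2)/120\rfloor .$$
Since $r\ge p/7$ and $m\ge100s\ge400$, we have
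$$\ell\ge\frac{s}{7q},\qquad \mu\ge\frac m{60}\ge\max(\ell,6),\qquad m\ge40\mu+2.\tag{3}$$

Let $Y=Y_\ell$ be the loopless cubic multigraph of Lemma B.2, which has $4\mu\ell$ edges. A *half-edge* is an incident pair $(v,e)$ of a vertex and an edge. Name the two halves of each edge $e^+$ and $e^-$, and number the three half-edges at each vertex. Make these choices invariant under the cyclic shift of the layers of $Y$.

Let $A=\mathbb Z_3$ if $p=q=3$, and $A=\mathbb Z_2$ otherwise. Let $\Gamma$ be the group of functions $\gamma$ from the half-edges to $A$ that sum to zero at every vertex. Put
$$d\gamma(e)=\gamma(e^+)+\gamma(e^-).$$
Write $\delta_e$ for the indicator function of an edge, and fix an edge $e_0$. Since $\sum_e d\gamma(e)=0$, no $\gamma\in\Gamma$ satisfies $d\gamma=\delta_{e_0}$.

An *encoding* in a graph consists of an action of $\Gamma$ by automorphisms, two inputs $x,y$, and a set $D(\omega)$ of at most four edges of $Y$ for each node $\omega$. We require $D$ to be constant on $\Gamma$-orbits, and the following to hold.

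- **(E1)** If $\gamma$ vanishes on both halves of every edge in $D(\omega)$, then $\gamma\omega=\omega$.
- **(E2)** If $d\gamma=\delta_{e_0}$ on $D(\omega)$, then $y(\gamma\omega)=x(\omega)$.
- **(E3)** No edge-preserving map $g$ from the support of $x$ to the support of $y$ satisfies $y(g\omega)=x(\omega)$ for all $\omega$ in its domain.

By Lemma B.3, a graph with an encoding has $T(G)>\varepsilon\mu\ell$, where $\varepsilon>0$ is absolute.

In Steps 2 and 3 we build a graph $G_0$ with an encoding and with all degrees below $2s$. Its nodes will fall into $m_0\le20\mu$ *classes* of size $s$, which are the orbits of some subgroup of $\operatorname{Aut}G_0$.

**Step 2: the case $q\ge5$.** Here $2r\le p$ and $4r\le q$. Reducing layer indices modulo $t$ gives an $r$-to-one covering $Y\to Y_t$, which we denote by a bar.

The nodes of $G_0$ are the triples $(\theta,i,j)$, where $\theta$ is a half-edge of $Y_t$, $i\in[p]$ and $j\in[q]$. For $\theta\ne\theta'$, join $(\theta,i,j)$ to $(\theta',i',j')$ in two cases:

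- $\theta,\theta'$ are the halves of one edge and $i=i'$;
- $\theta,\theta'$ lie at one vertex and $j=j'$.

No pair $\theta,\theta'$ is of both kinds, since there are no loops. All degrees equal $q+2p<2s$.

Thus each edge of $Y_t$ carries a copy of $[p]$, and each vertex carries a copy of $[q]$. Permuting the elements of any one copy is an automorphism of $G_0$. So is the shift of the layers of $Y_t$. These automorphisms generate a group with $8\mu$ orbits, each of size $pqt=s$.

We now pack the constraints of $Y$ into these copies. For each edge $e$ of $Y$, reserve a two-element subset $P_e$ of the copy of $[p]$ at $\bar e$, and identify it with $\mathbb Z_2$. For each vertex $v$ of $Y$, reserve a four-element subset $Q_v$ of the copy of $[q]$ at $\bar v$. Identify it with the group of zero-sum $\mathbb Z_2$-valued functions on the half-edges at $v$. The reserved subsets of each copy can be chosen disjoint, because $2r\le p$ and $4r\le q$.

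Let $\gamma\in\Gamma$ add $\gamma(e^+)$ on $P_e$, add its restriction to $v$ on $Q_v$, and fix all unreserved elements. For a node $(\theta,i,j)$, view $i$ and $j$ as elements of the copies at the edge and the vertex of $\theta$. Let $D(\theta,i,j)$ consist of the edge $e$ if $i\in P_e$, together with the three edges at $v$ if $j\in Q_v$. Then $D$ is constant on $\Gamma$-orbits and (E1) holds.

Give the half-edges $\eta=(v,e)$ of $Y$ distinct positive labels $\lambda_\eta$. The sets $\{\bar\eta\}\times P_e\times Q_v$ are pairwise disjoint and $\Gamma$-invariant. On the set belonging to $\eta$, define
$$x(\bar\eta,i,j)=\lambda_\eta\ \text{ if } i+j(\eta)=0,\qquad y(\bar\eta,i,j)=\lambda_\eta\ \text{ if } i+j(\eta)=\mathbf 1[\eta=e_0^-].$$
All other values of $x$ and $y$ are zero. Applying $\gamma$ changes $i+j(\eta)$ by $\gamma(e^+)+\gamma(\eta)$. This is $0$ for $\eta=e^+$ and $d\gamma(e)$ for $\eta=e^-$, which proves (E2).

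Suppose that $g$ violates (E3). For each $\eta$, take the node $(\bar\eta,0,0)$ of its set, on which $x$ equals $\lambda_\eta$. Its image under $g$ is a node $(\bar\eta,i_\eta,j_\eta)$ of the same set, with
$$i_\eta+j_\eta(\eta)=\mathbf 1[\eta=e_0^-].$$
The chosen nodes of two half-edges that share an edge or a vertex are adjacent, and hence so are their images. Therefore $i_\eta$ depends only on the edge of $\eta$, and $j_\eta$ only on its vertex. Summing the equations over all $\eta$ gives $0=1$ in $\mathbb Z_2$. This proves (E3).

**Step 3: the case $q\le3$.** Now $pq\in\{4,6,9\}$ and $\ell=t$. Let $A_0=\{a\in A^3:a_1+a_2+a_3=0\}$. We use a *gadget*, which is a graph on three cells $C_1,C_2,C_3$ of size $pq$ with a map $\pi$ from its nodes to $A$. It has the following properties.

- The group $A_0$ acts by cell-preserving automorphisms, with $\pi(a\omega)=\pi(\omega)+a_j$ for $\omega\in C_j$.
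- Together with the automorphisms that preserve $\pi$ and the cells, this action generates a group transitive on each cell.
- On every triangle meeting all three cells, the values of $\pi$ sum to zero. On some such triangle they all vanish.

If $p=q$, let each cell be a copy of $A_0$, and join the three copies of each element into a triangle. Let $\pi$ be the $j$th coordinate on $C_j$, and let $A_0$ act by translation. The three properties are immediate.

If $pq=6$, let each cell be $\mathbb Z_3\times\mathbb Z_2$, with $\pi(w,\alpha)=\alpha$. For nodes $(w_j,\alpha_j)\in C_j$, the edges between the three pairs of cells are given by
$$w_2-w_1=(-1)^{\alpha_1+\alpha_2},\qquad w_3-w_1=(-1)^{\alpha_3},\qquad w_2=w_3 .$$
Let $a\in A_0$ act on $C_j$ by $(w,\alpha)\mapsto((-1)^{a_3}w,\ \alpha+a_j)$. This preserves all three relations, since $a_3=a_1+a_2$. Translating $w$ in all cells at once also preserves them, which gives transitivity. A triangle forces $\alpha_1+\alpha_2=\alpha_3$, and $(0,0),(1,0),(1,0)$ is a triangle.

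Form $G_0$ from one gadget for each vertex of $Y$ and one for each edge. The cells of a vertex gadget correspond to its three half-edges. The first two cells of the gadget of $e$ correspond to $e^+$ and $e^-$, and its third cell is called *free*. Each half-edge thus has two cells. Join a node of one to a node of the other whenever their $\pi$-values agree. All degrees are at most $7<2s$.

Let $\gamma\in\Gamma$ act on a vertex gadget by its restriction to that vertex, and on the gadget of $e$ by $(\gamma(e^+),\gamma(e^-),-d\gamma(e))$. This is an action by automorphisms, and it induces all of $A_0$ on each gadget. A gadget automorphism that preserves $\pi$ and the cells extends to $G_0$ by the identity. Adding the shift of layers, we obtain a group with $3(8\mu/3+4\mu)=20\mu$ orbits, each of size $s$.

Let $D(\omega)$ be the set of edges at $v$ on the gadget of $v$, and $\{e\}$ on the gadget of $e$. Give all cells distinct positive labels. On a cell that is not free, let $x$ and $y$ both equal its label. On the free cell of $e$, let $x$ equal the label where $\pi=0$, and let $y$ equal the label where $\pi=-\delta_{e_0}(e)$. The remaining values are zero. Conditions (E1) and (E2) follow from the definition of the action.

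Suppose that $g$ violates (E3). In each gadget, choose a triangle on which $\pi$ vanishes. These nodes lie in the support of $x$, and the two chosen nodes of any half-edge are adjacent. The labels force $g$ to keep every node in its cell. So the images of the two nodes of a half-edge $\eta$ have a common $\pi$-value $\gamma(\eta)$. The triangles in the vertex gadgets give $\gamma\in\Gamma$. Those in the edge gadgets give $d\gamma=\delta_{e_0}$, which is impossible. This proves (E3).

**Step 4: making the classes the exact orbits.** Let $O_1,\dots,O_{m_0}$ be the classes of $G_0$, and put $w=m-m_0-1$. By (3), $w>m_0>4$. Form $G$ by adding independent sets $W_0,W_1,\dots,W_w$ of $s$ nodes each. Insert all edges between the following pairs of sets:

- $W_0$ and $W_j$, for $1\le j\le w$;
- $W_j$ and $W_{j+1}$, for $1\le j<w$;
- $W_j$ and $O_j$, for $1\le j\le m_0$.

Every class-preserving automorphism of $G_0$ extends to $G$, and each $W_j$ can be permuted freely. So each of these $m$ sets lies within an orbit.

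Conversely, each of them is invariant under $\operatorname{Aut}G$. The nodes of $W_0$ have degree $ws$, and all other degrees are at most $4s$. Hence $W_0$ is invariant, and so are its neighborhood $W=W_1\cup\dots\cup W_w$ and the remaining part $G_0$. The nodes of $W_1$ are those of $W$ that have exactly $s$ neighbors in $W$ and some neighbor in $G_0$. Distance from $W_1$ inside $W$ then identifies each $W_j$, and adjacency to $W_j$ identifies $O_j$.

Thus $G$ has exactly $m$ orbits, all of size $s$. Extend the encoding to the new nodes by the trivial action, with $D=\emptyset$ and $x=y=0$. Lemma B.3 and (3) give
$$T(G)>\varepsilon\mu\ell\ge\frac{\varepsilon}{420}\cdot\frac{ms}{q}.\qquad ∎$$

### Proof of Theorem 3.2

We use the following theorem of Moscatiello and Roney-Dougal (2022). A primitive group of degree $d$ has a base of size at most $\lceil\log_2d\rceil+1$, unless it is $M_{24}$ of degree $24$ or a *large base* group. A large base group lies between $(A_a)^r$ and $S_a\wr S_r$ and acts on $r$-tuples of $j$-subsets of $[a]$, so that $d=\binom aj^r$. A transitive group of prime degree $s$ is primitive. Since $\binom aj$ is composite for $2\le j\le a-2$, the only possible exceptions of degree $s$ are $A_s$ and $S_s$. For $s\le3$ these also satisfy the bound.

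Put $k=\lceil\log_2s\rceil+1$ and suppose $x\equiv y$. In the proof of Theorem 4.1 we now have $N=H$, and no orbit is split. Group the orbits into *families* with equal kernels. For orbits in different families, Claim 1 shows that $H$ acts trivially on the image of the adjacency block. So two such orbits are joined completely or not at all. It therefore suffices to find, for each family, an orbit-preserving automorphism $g$ of its induced subgraph with $y\circ g=x$ on that family.

Suppose an orbit of the family has a base $u$ of length $k$. Choose $g\in H$ with $(x,u)\equiv(y,gu)$. The stabilizer of $u$ fixes the whole family, so (R2) gives $y\circ g=x$ there.

Otherwise $H$ induces $A_s$ or $S_s$ on the family, with $s\ge5$. Since $s\ne6$, all transitive actions of this group of degree $s$ are equivalent. Identify every orbit of the family equivariantly with $[s]$. Since $x\equiv y$, there is a permutation $\rho$ of the first orbit with
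$$(x,(i,\dots,i))\equiv(y,(\rho i,\dots,\rho i))\quad\text{for all }i.$$
By (R2), $y(\rho i)=x(i)$ on every orbit of the family. Let $g$ act as $\rho$ on all these orbits. By 2-transitivity, $g$ agrees with some element of $H$ on any two nodes of the family, so it preserves adjacency. Lemma B.1 completes the proof. ∎

## B. Supplementary Lemmas

**Lemma B.1.** *Suppose that, for the refinement on $k$-tuples, $x\equiv y$ holds only for inputs in the same $H$-orbit. Then $T(G)\le k$.*

*Proof.* Perceptrons with one hidden layer and a continuous non-polynomial activation approximate continuous functions on compact sets. They also interpolate arbitrary data on finite sets (Pinkus, 1999, Theorems 3.1 and 5.1).

Fix $x,y$ in different orbits. An affine equivariant layer can output at each $u\in\Omega^k$ the values $x(u_1),\dots,x(u_k)$ and, through its bias, a number identifying $Hu$. By interpolation, a perceptron applied identically at all tuples converts this into a one-hot encoding of $c_0$ for the two inputs.

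Suppose $c_j$ has been encoded in this way. For each orbit on pairs of tuples and each color, count the tuples $v$ of that color for which $(u,v)$ lies in that orbit. These counts are the output of a layer of the form (1). Another perceptron converts them, together with $c_j$, into an encoding of $c_{j+1}$. After $2n^k$ rounds, sum over $u$. Since $x\not\equiv y$, some coordinate of the result separates $x$ from $y$.

The resulting functions are continuous and invariant, and together they separate all orbits. Enlarge a given compact set to an invariant one, and apply the Stone–Weierstrass theorem to its quotient by $H$. Every continuous invariant function is then uniformly close to a polynomial in finitely many of these functions. Their networks have equal depth, so they can be run in parallel channels. The final perceptron approximates the polynomial. ∎

For the next lemma we use the existence of cubic expanders. There is $\kappa>0$ such that, for every even order at least $4$, some cubic graph of that order has at least $\kappa|U|$ edges leaving each set $U$ of at most half its vertices. For large orders this follows from Bollobás (1988). For the finitely many other orders, any connected cubic graph will do after decreasing $\kappa$.

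Let $\mu\ge6$ be divisible by $3$, and let $B$ be such a graph with edges numbered $1,\dots,\mu$. Subdivide the $j$th edge by two new vertices $a_j,b_j$. To form $Y_\ell$, take one copy of the subdivided graph for each $i\in\mathbb Z_\ell$, called *layer* $i$. Then add a *cross edge* from $(a_j,i)$ to $(b_j,i+j)$ for all $j$ and $i$.

The result is a loopless cubic multigraph with $8\mu\ell/3$ vertices and $4\mu\ell$ edges. Shifting the layers is a free action of $\mathbb Z_\ell$ on its vertices and on its edges. Expansion of random cyclic lifts was studied by Agarwal et al. (2019). In our range a direct argument suffices.

**Lemma B.2.** *There is an absolute $\varepsilon>0$ such that the following holds whenever $\mu\ge\ell$. The graph $Y_\ell$ is connected, and deleting any set $F$ of at most $4\varepsilon\mu\ell$ edges leaves a component with more than half of the edges of $Y_\ell$.*

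*Proof.* Each layer is connected. For every ordered pair of layers, at least $\lfloor\mu/\ell\rfloor\ge\mu/(2\ell)$ cross edges lead from the first to the second. In particular, $Y_\ell$ is connected.

Let $F_i$ be the set of edges of $B$ whose subdivided copy in layer $i$ meets $F$. Let $B_i$ be a largest component of $B-F_i$. Every other component has at most half of the vertices. By expansion, at most $2|F_i|/\kappa$ vertices lie outside $B_i$.

Call a pair $(j,i)$ *good* if the $j$th edge of $B$ belongs to $B_i$. With $C=1+6/\kappa$, at most $C|F|$ pairs are not good. Call the cross edge from $(a_j,i)$ to $(b_j,i+j)$ *good* if it is not in $F$ and both $(j,i)$ and $(j,i+j)$ are good. At most $(2C+1)|F|$ cross edges are not good. Take $\varepsilon=1/(40(2C+1))$, so that
$$(2C+1)|F|\le\mu\ell/10 .$$

Group the layers according to the component of $Y_\ell-F$ that contains their copy of $B_i$. Good cross edges stay within a group. If every group had at most $3\ell/4$ layers, then at least $\ell^2/4$ ordered pairs of layers would lie in different groups. This would give at least $\mu\ell/8$ cross edges that are not good, a contradiction.

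So some group has more than $3\ell/4$ layers. Each good pair in these layers contributes three edges to their component. That component therefore has at least $3(3\mu\ell/4-C|F|)>2\mu\ell$ edges. ∎

**Lemma B.3.** *If a graph $G$ has an encoding in the sense of Appendix A, then $T(G)>\varepsilon\mu\ell$.*

*Proof.* By (E3), $x$ and $y$ lie in different orbits. They are separated by the continuous invariant function $x'\mapsto\min_{g\in H}\|x'\circ g-x\|$. It suffices to show that every network with tensors of size at most $k$, where $1\le k\le\varepsilon\mu\ell$, takes the same value on both.

For a tuple $u$ of length at most $k$, let $D(u)=\bigcup_iD(u_i)$. By Lemma B.2, some component of $Y-D(u)$ contains more than half of the edges of $Y$. Denote its edge set by $E(u)$, and put
$$\Gamma(u)=\{\gamma\in\Gamma:\ d\gamma=\delta_{e_0}-\delta_e\text{ for some }e\in E(u)\}.$$

If distinct edges $f,f'$ share a vertex, placing $+1$ and $-1$ on their halves at that vertex gives $\tau\in\Gamma$ with $d\tau=\delta_f-\delta_{f'}$. Sum such elements along a path. For any two edges $e,e'$ of a connected subgraph, we obtain $\tau\in\Gamma$, supported on the half-edges of that subgraph, with $d\tau=\delta_e-\delta_{e'}$. Since $Y$ is connected, $\Gamma(u)$ is nonempty.

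We prove by induction over the layers that every tensor $\Phi$ computed by the network satisfies
$$\Phi(y)_{\gamma u}=\Phi(x)_u\qquad\text{for all }u\text{ and all }\gamma\in\Gamma(u).\tag{4}$$
For the input this is (E2), because $E(u)$ is disjoint from $D(u)$. Entrywise activations preserve (4).

Consider a layer (1). Fix $u$ and $\gamma\in\Gamma(u)$, with $d\gamma=\delta_{e_0}-\delta_e$. For each tuple $v$, the sets $E(u)$ and $E(v)$ share an edge $e'$, since each contains more than half of all edges. Choose $\tau$ supported on the halves of edges in $E(u)$ with $d\tau=\delta_e-\delta_{e'}$, and put $\gamma_v=\gamma+\tau$. Then $\gamma_v\in\Gamma(v)$, and $\gamma_vu=\gamma u$ by (E1).

Make these choices depend only on $D(v)$. Then $\gamma_v$ is constant on each $\Gamma$-orbit of tuples, so $v\mapsto\gamma_vv$ is a bijection. Since $\Gamma$ acts by elements of $H$,
$$(L\Phi(y))_{\gamma u}=\sum_v W_{\gamma_vu,\,\gamma_vv}\,\Phi(y)_{\gamma_vv}+b_{\gamma u}=\sum_vW_{u,v}\,\Phi(x)_v+b_u=(L\Phi(x))_u .$$
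This proves (4). Taking $u$ to be the empty tuple shows that the invariant layer has equal outputs on $x$ and $y$, and hence so does the whole network. ∎
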